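\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{claim}[thm]{Claim}
\newcommand{\F}{\mathbf F}
\newcommand{\C}{\mathbb C}
\newcommand{\cH}{\mathcal H}
\newcommand{\cK}{\mathcal K}
\newcommand{\cR}{\mathcal R}
\newcommand{\cS}{\mathcal S}
\newcommand{\cB}{\mathcal B}
\newcommand{\fa}{\mathfrak a}
\newcommand{\fb}{\mathfrak b}
\newcommand{\one}{\mathbf 1}
\newcommand{\reg}{\mathrm{reg}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Stab}{Stab}
\DeclareMathOperator{\Spec}{Spec}
\DeclareMathOperator{\rk}{rk}

\title{Expansion of Randomly Relabeled Coverings}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
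Friedman's theorem, and its extension by Bordenave and Collins to coverings of an arbitrary graph, say that uniformly random permutations produce nearly optimal expanders. We show that the same holds for permutations of tuples which are chosen by an adversary and then relabeled at random.

Fix $d\ge1$, $\varepsilon>0$ and a finite connected graph $\Omega$. Assign to each edge an \emph{arbitrary} permutation of $[n]^d$, and follow it by $d$ independent uniform permutations of $[n]$, one for each coordinate. With probability tending to one as $n\to\infty$, every new eigenvalue of the resulting covering lies within $\varepsilon$ of the spectrum of the universal cover of $\Omega$.

This follows from a strong convergence theorem for the matrices $\pi(\sigma_i)M_i$. Here the $\sigma_i$ are independent and uniform in $S_n^m$, the representation $\pi$ has no invariant vectors and occurs in an action on tuples of fixed length, and the $M_i$ are arbitrary deterministic unitaries. The same is true with $\pi(\sigma_i)$ replaced by a tensor product of a fixed number of independent Haar unitaries.
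\end{abstract}

\tableofcontents

\section{Introduction}

\subsection*{Regular graphs}

Permutations $g_1,\dots,g_k$ of a finite set $X$ define a $2k$-regular graph $\Gamma$ with edges $(x,g_ix)$. Let $\lambda(\Gamma)$ be the norm of its adjacency operator on $\ell^2_0(X)$, the space of functions with sum zero. By the Alon--Boppana bound, $\lambda(\Gamma)\ge2\sqrt{2k-1}-o(1)$. Friedman \cite{Fri08} proved that independent uniform permutations attain this value asymptotically. Shorter proofs are due to Bordenave \cite{Bor20} and to Chen, Garza-Vargas, Tropp and van Handel \cite{CGTV}.

How much of the randomness can be handed to an adversary? Let $X=[n]^d$. The group $S_n^d$ acts on $X$ by relabeling each coordinate separately. For $d\ge2$ it is a very small subgroup of $\mathrm{Sym}(X)$. We prove that Friedman's theorem holds on all of its cosets.

\begin{thm}\label{thm:regular}
Fix $k\ge2$, $d\ge1$ and $\varepsilon>0$. Let $\mu_1,\dots,\mu_k$ be arbitrary permutations of $[n]^d$, and let $\sigma_1,\dots,\sigma_k\in S_n^d$ be independent and uniform. With probability at least $1-n^{-1/2+o(1)}$, the graph $\Gamma$ defined by $\sigma_1\mu_1,\dots,\sigma_k\mu_k$ satisfies
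\[
\lambda(\Gamma)\le2\sqrt{2k-1}+\varepsilon .
\]
\end{thm}

Here and below the deterministic data may depend on $n$ but not on the $\sigma_i$, and the $o(1)$ is uniform in these data.

For $d\ge2$ the permutation $\sigma_i\mu_i$ is not even uniform on pairs of points, since $\mu_i$ alone decides whether two images share a coordinate. The theorem is therefore of a different kind from derandomizations such as \cite{MOP20}, which use permutations that are almost uniform on long tuples of points. Each single point does have a uniform image, but this alone is not enough: random translations of $\mathbb Z_n^d$ have that property, and they commute.

\subsection*{Coverings of a fixed graph}

Let $\Omega$ be a finite connected graph with universal covering tree $\widetilde\Omega$. Orient its edges and assign to each of them a permutation of $X$. This defines a covering $\Gamma$ of $\Omega$ with fiber $X$. Its \emph{new} eigenvalues are those of the functions with sum zero on every fiber.

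Friedman \cite{Fri03} conjectured that for uniform permutations the new eigenvalues are asymptotically bounded by the spectral radius $\rho$ of $\widetilde\Omega$. Puder \cite{Pud15} obtained the bound $\sqrt3\rho$ by counting words according to the core graphs in which they can be read. Bordenave and Collins \cite{BC19} proved the conjecture.

We now also allow several coordinates to share one relabeling. Fix a surjection $\kappa:[d]\to[m]$ and put
\[
X_n=\{x\in[n]^d:\ x_i\ne x_j\text{ whenever }i\ne j\text{ and }\kappa(i)=\kappa(j)\}.
\]
The group $S_n^m$ acts transitively on $X_n$, its $\kappa(j)$-th factor acting on the $j$-th coordinate. For $m=d$ this is the action above. For $m=1$ it is the action of $S_n$ on $d$-tuples of distinct points.

\begin{thm}\label{thm:cover}
Fix $\Omega$, $\kappa$ and $\varepsilon>0$. For every edge $e$ let $\mu_e$ be an arbitrary permutation of $X_n$, and let the $\sigma_e\in S_n^m$ be independent and uniform. With probability at least $1-n^{-1/2+o(1)}$, the set of new eigenvalues of the covering defined by the $\sigma_e\mu_e$ is within Hausdorff distance $\varepsilon$ of the spectrum of $\widetilde\Omega$. This holds for the adjacency operator, the Markov operator and the Laplacian.
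\end{thm}

\subsection*{Strong convergence}

In our main theorem the deterministic factors need not be permutations. Let $\F_k$ be the free group. For $P\in M_q(\C)\otimes\C[\F_k]$, write $P(g)$ for the value of $P$ at unitaries $g=(g_1,\dots,g_k)$, and $P_\reg$ for its value in the regular representation.

\begin{thm}\label{thm:main}
Fix $k$, $\kappa$, $\varepsilon>0$ and a self-adjoint $P\in M_q(\C)\otimes\C[\F_k]$. Let $(\pi,V)$ be any non-zero subrepresentation of $\ell^2_0(X_n)$, and let $M_1,\dots,M_k$ be arbitrary unitaries on $V$. Put
\[
g_i=\pi(\sigma_i)M_i,
\]
where $\sigma_1,\dots,\sigma_k\in S_n^m$ are independent and uniform. With probability at least $1-n^{-1/2+o(1)}$, the Hausdorff distance between $\Spec P(g)$ and $\Spec P_\reg$ is at most $\varepsilon$.
\end{thm}

In other words, the $g_i$ \emph{converge strongly} to free Haar unitaries. The theorem applies, for instance, to every non-trivial irreducible representation of $S_n$ with a bounded number of boxes outside the first row.

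\begin{cor}\label{cor:invariant}
Fix $k$ and $\kappa$. Let $g_1,\dots,g_k$ be independent random permutations of $X_n$ whose laws are invariant under left multiplication by $S_n^m$. Then their restrictions to $\ell^2_0(X_n)$ converge strongly, in probability, to free Haar unitaries.
\end{cor}

Nothing else has to be known about the laws. Examples, for fixed $d$, are:
\begin{itemize}
\item one round of a substitution--permutation network, with an arbitrary mixing layer followed by $d$ independent uniform S-boxes;
\item the map $(x,y)\mapsto(L_1(x,y),L_2(x,y))$, for a uniformly random pair of orthogonal Latin squares;
\item a reversible circuit on $d$ wires over the alphabet $[n]$ with independent uniform gates, of any depth and layout in which every wire meets a gate.
\end{itemize}

\begin{cor}\label{cor:haar}
Fix $k$ and $d$. Let $M_1,\dots,M_k$ be arbitrary unitaries on $(\C^n)^{\otimes d}$, and let the $U_{ij}$ be independent Haar elements of $U(n)$, or of $O(n)$. Then the matrices $(U_{i1}\otimes\dots\otimes U_{id})M_i$ converge strongly, in probability, to free Haar unitaries.
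\end{cor}

The closest earlier results have $M_i=1$. For $d=1$ this is the theorem of \cite{BC19}. For $m=1$ and fixed $d$ it is proved in \cite{CGTV}, and Cassidy \cite{Cas24} allows $d$ to grow as a power of $n$. Tensor products of independent matrices are treated in \cite{BC23}. Collins and Male \cite{CM14} allow deterministic matrices, next to unitaries that are Haar on the whole space. The norm estimates we know for random matrices on one tensor factor restrict either the dimensions of the factors or the way the deterministic matrices couple them; see \cite{BBvH23,BC23} and the discussion in \cite{CY26}. To our knowledge, Theorem~\ref{thm:regular} and Corollary~\ref{cor:haar} are new for every $d\ge2$.

The difficulty is that the expected trace of a word in the $g_i$ depends on the $M_i$. It need not be a rational function of $n$, and the word estimates on which \cite{Pud15} and \cite{CGTV} rest are not available. Our proof does not evaluate these traces, and uses no earlier strong convergence theorem.

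\section{Overview of the Proof}\label{sec:overview}

Let $\cH=\ell^2([n]^d)$. We extend each $M_i$ by the identity on $V^\perp$, so that $g_i$ acts on $\cH$ and preserves $\ell^2_0(X_n)$. Implied constants never depend on $n$ or on the $M_i$, and $n$ is always large.

It helps to subdivide the loops of the bouquet. Let $\Omega_0$ have vertices $o,o_1,\dots,o_k$ and, for each $i$, two edges $e_i:o\to o_i$ and $e_i':o_i\to o$. From now on $e$ and $f$ denote directed edges of $\Omega_0$, and $\bar e$ is the reverse of $e$. We write $f\sim e$ if $f\ne e$ and they leave the same vertex.

Each undirected edge carries an independent uniform $\sigma_e\in S_n^m$, with $\sigma_{\bar e}=\sigma_e^{-1}$. Let $W_e$ be its action on $\cH$. Put $M_{e_i}=M_i$, and $M_e=1$ for all other directed edges, and define
\[
G_e=M_{\bar e}^*W_eM_e .
\]
Then $G_{\bar e}=G_e^{-1}$, and we may take $g_i=G_{e_i'}G_{e_i}$. For a path $w=f_1\cdots f_t$ put $G_w=G_{f_t}\cdots G_{f_1}$. Since $\Omega_0$ has no loops, the edges leaving a vertex carry independent permutations.

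\subsection*{Step I: The trace method}

The \emph{level} of the irreducible representation $V_\lambda$ of $S_n$ is $n-\lambda_1$. A function on $S_n$ has level at most $r$ if it involves only representations of level at most $r$. Multiplication by an entry of the permutation matrix raises the level by at most one.

Consider functions $\xi$ of all the random permutations, with values in the matrices on $\cH$, and with norm $\|\xi\|_2^2=\mathbb E\Tr\xi^*\xi$. Call a sequence $(\xi_n)$, bounded in this norm, \emph{spread} if
\begin{itemize}
\item $\xi_n$ has level $O(\log n)$ in each permutation;
\item the columns of $\xi_n$ lie in $\ell^2_0(X_n)$;
\item $\sup_\sigma\|\xi_n(\sigma)\|_{\rm op}^2=O(n^\beta)$ for some $\beta<\frac12$.
\end{itemize}
Most of the paper is devoted to the following statement.

\begin{prop}\label{prop:key}
If $(\xi_n)$ is spread and $\|\xi_n\|_2=1$, then for every $P\in\C[\F_k]$,
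\[
\limsup_{n\to\infty}\|P(g)\xi_n\|_2\le\|P_\reg\| .
\]
\end{prop}

We apply it to normalized powers of $h(P(g)^*P(g))$, where $h$ is a polynomial that is small on the limiting spectrum. The proposition shows that each further factor shrinks the Hilbert--Schmidt norm. After $O(\log n)$ factors there is no room left for an outlier.

\subsection*{Step II: Raising and lowering the level}

A step along $e$ multiplies a function by $d$ permutation matrices. Each of them raises the level, lowers it, or preserves it. We define an operator $A_e$ that counts the coordinates in which the level is lowered, and an operator $\bar A_e$ that counts those in which it is raised.

\subsection*{Step III: An inequality at each vertex}

The central point is that, in the limit,
\[
\sum_{f\sim e}A_f\le\bar A_e .
\]
Informally, a coordinate lowers the level only if it is maximally entangled with the permutation of its edge, and a space of dimension $n^s$ has room for only $s$ such coordinates. The operators $A_f$ refer to unrelated tensor factorizations of $\cH$ and need not commute. The proof only counts dimensions, which is why the $M_i$ may be arbitrary.

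\subsection*{Step IV: Core graphs}

Step III says nothing about steps that preserve the level in every coordinate. We expand functions in terms of partial permutations, and show that such steps move inside a finite core graph determined by these partial permutations. If the core has no short \emph{barbell}, it admits an orientation which can take over the role of $A_e$. An entropy argument shows that barbells are rare, whatever the $M_i$ are. Rare subgraphs of this kind are identified in \cite[Section 6.4]{Pud15} as the source of the loss in the trace method; they are analogous to Friedman's tangles.

\subsection*{Step V: Matrix coefficients}

Steps III and IV together bound the matrix coefficients of a spread vector on each sphere of $\F_k$, and Proposition~\ref{prop:key} follows.

\medskip
Several ideas are borrowed. Bounded test functions are used in \cite{CGTV}. The expansion in partial permutations is a form of Zhandry's compressed oracle \cite{Zha19}, close to Rosmanis's version for permutations \cite{Ros21}. Differentiating a complex interpolation bound, as in Step III, is the device of \cite{SBT17}. Step IV uses region growing \cite{KPRT97} and the solution of 2-SAT \cite{APT79}. Step V adapts the argument of Haagerup \cite{Haa79}; see also \cite{CHH88}.

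Steps II, III and IV occupy Sections \ref{sec:prelim}, \ref{sec:vertex} and \ref{sec:core}. Section~\ref{sec:complete} carries out Steps V and I and deduces the results of the introduction.

\section{Preliminaries: Levels and Partial Permutations}\label{sec:prelim}

Throughout, $p=\lceil\log^2n\rceil$ and $L=\lceil(\log\log n)^3\rceil$.

\subsection{Levels}

We use the following standard facts \cite{Sag01,OV96}. Restricting $V_\lambda$ to $S_{n-1}$ deletes a box, and inducing to $S_{n+1}$ adds a box, in all possible ways and with multiplicity one. Consider the summand of the restriction to $\Stab(x)$ obtained by deleting the box in row $i$ and column $j$. On it, the sum of transpositions $\sum_{z\ne x}(x\,z)$ acts as $j-i$. Finally, for $\eta\vdash r\le p$ the hook formula gives
\begin{equation}\label{eq:hook}
\dim V_{(n-r,\eta)}=\bigl(1+O(p/n)\bigr)\binom nr\dim V_\eta .
\end{equation}

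Let $\cR\subset L^2(S_n)$ be the space of functions of level at most $p$, with the uniform probability measure. Let $\Pi_r$ be the projection onto level $r$, and put $(R_\tau \psi)(\sigma)=\psi(\sigma\tau)$. Inversion $\sigma\mapsto\sigma^{-1}$ preserves levels.

For $I\subset[n]$, the pointwise stabilizer $\Stab(I)$ is a symmetric group acting through $R$, so it has levels of its own. Level $r$ splits into $\Stab(I)$-levels between $r-|I|$ and $r$. Let $\nu_I$ be the projection onto the part of $\cR$ where the level drops by exactly $|I|$. Write $\nu_x=\nu_{\{x\}}$, and let
\[
T_x=\frac1n\sum_{z\in[n]}R_{(x\,z)},
\]
where $(x\,x)$ is the identity. On $\cR$ we have
\begin{equation}\label{eq:nu}
\|T_x-(1-\nu_x)\|\le \frac pn,\qquad \Bigl\|\sum_x\nu_x\Bigr\|=O(p).
\end{equation}
Indeed, $1-\nu_x$ corresponds to deleting a box from the first row. So $T_x$ commutes with $\nu_x$ and the first bound holds. The sum $\sum_x\nu_x$ is central, and taking traces shows that on $V_{(n-r,\eta)}$ it equals $n\bigl(1-\dim V_{(n-1-r,\eta)}/\dim V_{(n-r,\eta)}\bigr)$. Now use \eqref{eq:hook}.

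\subsection{Partial permutations}

A \emph{partial permutation} $D$ is a set of pairs $(x,y)\in[n]^2$, its \emph{entries}, which form an injective partial map. Let $\one_D$ be the indicator of the event $\sigma\supset D$, and let $\phi_D=\one_D/\|\one_D\|_2$. Let $\widetilde\cR$ be the $\ell^2$-space on the partial permutations with at most $p$ entries. Define $\iota:\cR\to\widetilde\cR$ by
\[
(\iota \psi)(D)=\langle\Pi_{|D|}\psi,\phi_D\rangle .
\]
On $\widetilde\cR$, let $\tilde\one_{D_0}$ denote multiplication by the indicator of $D\supset D_0$.

\begin{claim}\label{cl:H}
Let $|I|=s\le r\le p$. Let $H_{I,r}$ be the sum of $\phi_D\phi_D^*$ over all $D$ of size $r$ whose domain contains $I$. Then $H_{I,r}$ is a scalar on each $\Stab(I)$-isotypic component. The scalar is $0$ at $\Stab(I)$-levels above $r-s$, and is $1+O(p/n)$ at level $r-s$.
\end{claim}

\begin{proof}
The $\phi_D$ with domain $I'$ form an orthonormal basis of the $\Stab(I')$-fixed functions. So $H_{I,r}$ is a sum of $\binom{n-s}{r-s}$ averaging projections, and is central in the group algebra of $\Stab(I)$. By the branching rule there are no $\Stab(I')$-fixed vectors above level $r-s$. In $V_{(n-r,\eta)}$, with $\eta\vdash r-s$, they form a space of dimension $\dim V_\eta$. Take traces and use \eqref{eq:hook}.
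\end{proof}

If $D_0$ has domain $I$, the definitions give
\begin{equation}\label{eq:compress}
\iota^*\,\tilde\one_{D_0}\,\iota=\sum_r\Pi_r\,\one_{D_0}H_{I,r}\,\Pi_r .
\end{equation}
In particular $\iota^*\iota=1+O(p/n)$.

For a bounded number of independent permutations we take tensor products of these objects and keep the notation. Then $D$ denotes a \emph{system} of partial permutations, one for each random permutation, and $|D|$ is the total number of entries. The next lemma says that a bounded function cannot favor any small set of entries.

\begin{lem}\label{lem:flat}
Let $\psi$ take values in a Hilbert space and have level at most $p$ in each permutation. If $1\le|D_0|=s\le2dL$, then
\[
\|\tilde\one_{D_0}\iota \psi\|^2\le n^{-s+o(1)}\|\psi\|_\infty^2 .
\]
\end{lem}

\begin{proof}
First take one permutation, and let $I=\{x_1,x_2,\dots\}$ be the domain of $D_0$. Multiplication by $\one_{D_0}$ commutes with $\Stab(I)$, and the spaces $\nu_I\Pi_r\cR$ have distinct $\Stab(I)$-levels. So \eqref{eq:compress} and Claim~\ref{cl:H} give
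\[
\iota^*\tilde\one_{D_0}\iota\le2\,\nu_I\one_{D_0}\nu_I .
\]
Moreover $\nu_I=\prod_i\nu^{(i)}$, where $\nu^{(i)}$ is the projection $\nu_{x_i}$ for the group $\Stab(x_1,\dots,x_{i-1})$. Taking tensor products, we get in general $\|\tilde\one_{D_0}\iota \psi\|=O(\|\one_{D_0}\nu \psi\|_2)$, where $\nu$ is a product of $s$ projections $\nu^{(i)}$.

Let $T^{(i)}$ be the average of translations associated with $\nu^{(i)}$ in \eqref{eq:nu}. The operator
\[
\bigl(1-(T^{(i)})^{2s}\bigr)^{2s}
\]
differs from $\nu^{(i)}$ by at most $n^{-(2-o(1))s}$ in operator norm on $\cR$. Its norm on $L^\infty$ is at most $2^{2s}$. Hence $\nu \psi=\psi'+\psi''$, with $\|\psi'\|_\infty\le2^{2s^2}\|\psi\|_\infty$ and $\|\psi''\|_2\le n^{-s}\|\psi\|_\infty$. The lemma follows, since $\mathbb E\one_{D_0}\le(n-s)^{-s}$ and $2^{s^2}=n^{o(1)}$.
\end{proof}

\subsection{A single coordinate}

Let $E_{yx}$ be the matrix units on $\C^n$. On $\C^n\otimes L^2(S_n)$, let $U=\sum_{x,y}E_{yx}\otimes\one_{\{(x,y)\}}$ be multiplication by the permutation matrix. Define three symmetric Markov operators on functions $\psi(x,\sigma)$:
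\[
J\psi=\frac1n\sum_z\psi(z,\sigma),\qquad
T\psi=\frac1n\sum_z\psi\bigl(x,\sigma\cdot(x\,z)\bigr),\qquad
K\psi=\frac1n\sum_z\psi\bigl(z,\sigma\cdot(x\,z)\bigr).
\]
A prime denotes the same operator built from $\sigma^{-1}$. Since $(\sigma x\ \sigma z)\cdot\sigma=\sigma\cdot(x\,z)$, we have
\begin{equation}\label{eq:reverse}
U^*T'U=K,\qquad U^*K'U=T,\qquad UJ=JU=J .
\end{equation}
Finally, put
\[
b=\sum_xE_{xx}\otimes\nu_x,\qquad
\tilde b=\sum_{x,y}E_{xx}\otimes\tilde\one_{\{(x,y)\}},\qquad
\tilde U=\sum_{x,y}E_{yx}\otimes\tilde\one_{\{(x,y)\}} .
\]

\begin{lem}\label{lem:one}
On vectors of level less than $p$, the following hold up to errors of norm $o(1)$.
\begin{enumerate}
\item $J$, $K-J$ and $T-J$ are mutually orthogonal projections, and $T=1-b$.
\item $\iota^*\tilde b\,\iota=b$ and $\iota^*(J+\tilde U)\iota=U\bigl(1-(K-J)-(T-J)\bigr)$.
\end{enumerate}
\end{lem}

\begin{proof}
The unitary $U$ conjugates $1\otimes R_\tau$ to the diagonal action $\tau\otimes R_\tau$. So $U^*\Pi_sU$ is the projection onto level $s$ for the diagonal action, and it commutes with $\Pi_r$. Thus
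\[
a=\sum_rU^*\Pi_{r-1}U\,\Pi_r,\qquad c=\sum_rU^*\Pi_{r+1}U\,\Pi_r
\]
are mutually orthogonal projections, and $U^*c'U=a$.

Let $\lambda$ have level $r$. Under the diagonal action, $\C^n\otimes V_\lambda$ is obtained by restricting $V_\lambda$ to $S_{n-1}$ and inducing back. The range of $b$ is induced from level $r-1$, so it contains only the levels $r-1$ and $r$. The range of $1-b$ consists of one copy of $V_\lambda$ and of constituents of level $r+1$. If $J_0$ is the projection onto this copy, then
\[
a\le b,\qquad 1-b=c+J_0 .
\]
The range of $J$ is also a copy of $V_\lambda$, and $\|bJ\|^2=\|\frac1n\sum_x\nu_x\|=o(1)$. So $1-b$ maps it onto the range of $J_0$, and $J_0=J+o(1)$. By \eqref{eq:nu}, $T=1-b+o(1)$, and therefore $c=T-J+o(1)$. Applying this to $\sigma^{-1}$ and using \eqref{eq:reverse} gives $a=K-J+o(1)$. This proves (1).

By \eqref{eq:compress} and Claim~\ref{cl:H}, $\iota^*\tilde b\,\iota=b+o(1)$ and
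\[
\iota^*\tilde U\iota=\sum_r\Pi_rUb\,\Pi_r+o(1)=U(1-a-c)b+o(1)=U(b-a)+o(1).
\]
Add $J=UJ$ to obtain (2).
\end{proof}

\section{The Vertex Inequality}\label{sec:vertex}

\subsection{Passing to the limit}

Fix a non-principal ultrafilter on the values of $n$. Form the Hilbert space ultraproduct of the spaces of matrix-valued functions from Step I. Let $\cK$ be the closure in it of the bounded sequences of level $O(\log n)$. Let $\cK_0\subset\cK$ be the subspace with columns in $\ell^2(X_n)$, and let $\cS\subset\cK_0$ be the closure of the spread sequences.

Operators on $\cH$ act by left multiplication. In the ultraproduct, errors of norm $o(1)$ disappear and $\iota$ is an isometry. The $G_e$ are unitaries preserving $\cK_0$ and $\cS$. For any family of operators $(Y_e)$ we write
\[
\bar Y_e=G_e^*\,Y_{\bar e}\,G_e .
\]

Let $U_{e,j},T_{e,j},K_{e,j},b_{e,j},\tilde b_{e,j},\tilde U_{e,j}$ and $J_j$ be the operators of the previous section, formed with the $j$-th coordinate of $\cH$ and the $\kappa(j)$-th component of $\sigma_e$. Thus $W_e=\prod_jU_{e,j}$. The next claim is needed only when coordinates share a permutation.

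\begin{claim}\label{cl:commute}
For fixed $e$, the operators $J_j,T_{e,j},K_{e,j}$ $(j\in[d])$ preserve $\cK_0$ and commute on it. Let $Y$ be one of them, with index $j$, and let $U_I=\prod_{i\in I}U_{e,i}$ with $j\notin I$. Then $U_I^*YU_I=Y$ on $\cK_0$.
\end{claim}

\begin{proof}
Each of these Markov operators makes a move determined by a uniform point $z\in[n]$. Start from $(x,\sigma)$ with $x\in X_n$. Outside an event of probability $O(1/n)$, the points chosen in two moves differ from each other and from the coordinates of $x$. In that case the moves stay in $X_n$, and moves with different indices commute.

The operator $U_I^*YU_I$ makes the same move as $Y$, except that it may also apply $(x_j\,z)$ to the coordinates $x_i$ with $i\in I$ and $\kappa(i)=\kappa(j)$. Outside the same event this has no effect.

By Schur's test, a matrix with absolute row sums $O(1/n)$ and absolute column sums at most $2$ has norm $o(1)$. This proves all the assertions except the commutation for equal indices, which follows from Lemma~\ref{lem:one}.
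\end{proof}

On $\cK_0$ we therefore have, for each $e$, commuting projections
\[
a_{e,j}=M_e^*(K_{e,j}-J_j)M_e,\qquad c_{e,j}=M_e^*(T_{e,j}-J_j)M_e .
\]
Put $A_e=\sum_ja_{e,j}$. By \eqref{eq:reverse} and Claim~\ref{cl:commute}, $\bar A_e=\sum_jc_{e,j}$. Let $\alpha_e$ be the projection onto the range of $A_e$, and let
\[
\gamma_e=\bar\gamma_e=(1-\alpha_e)(1-\bar\alpha_e).
\]
Their counterparts for partial permutations are
\[
\tilde B_e=M_e^*\prod_j(J_j+\tilde b_{e,j})\,M_e,\qquad
\tilde G_e=M_{\bar e}^*\prod_j(J_j+\tilde U_{e,j})\,M_e .
\]
A partial permutation has only $p=o(n)$ entries, so in the limit $J_j+\tilde b_{e,j}$ is a projection and $J_j+\tilde U_{e,j}$ is a contraction.

\begin{claim}\label{cl:intertwine}
On $\cK_0$ we have $\tilde B_e\,\iota=\iota(1-\bar\alpha_e)$ and $\tilde G_e\,\iota\gamma_e=\iota\, G_e\gamma_e$.
\end{claim}

\begin{proof}
If $\tilde Y$ is a contraction and $\|\iota^*\tilde Y\iota\xi\|=\|\xi\|$, then $\tilde Y\iota\xi=\iota(\iota^*\tilde Y\iota)\xi$. Apply this, with Lemma~\ref{lem:one}, to $\tilde b_{e,j}$ and to $1-\tilde b_{e,j}$. It gives $\tilde b_{e,j}\iota=\iota b_{e,j}$, and hence the first identity.

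It also gives $(J_j+\tilde U_{e,j})\iota\xi=\iota U_{e,j}\xi$ whenever $K_{e,j}-J_j$ and $T_{e,j}-J_j$ annihilate $\xi\in\cK$. By Claim~\ref{cl:commute}, this holds for $\xi\in U_IM_e\gamma_e\cK_0$ with $j\notin I$. The second identity follows one coordinate at a time.
\end{proof}

\subsection{Counting dimensions}

We return briefly to finite $n$ and to levels at most $p$. Let $S\subset[d]$. For $x\in[n]^S$, let $\nu(x)$ be the product, in the order of $j\in S$, of the projections $\nu_{x_j}$ for the relevant components of $\sigma_e$. By \eqref{eq:nu}, both $\sum_x\nu(x)^*\nu(x)$ and $\sum_x\nu(x)\nu(x)^*$ have norm $O(p^{|S|})$. Put
\[
Y_{e,S}=N^*N,\qquad\text{where}\quad N=\prod_{j\in S}K_{e,j}\prod_{j\in S}b_{e,j}.
\]
This positive operator acts only on the coordinates in $S$ and on $\sigma_e$. In the limit $Kb=K-J$, so $M_e^*Y_{e,S}M_e$ equals $\prod_{j\in S}a_{e,j}$ on $\cK_0$.

The $(y,x)$ entry of $N$ is $n^{-|S|}$ times a unitary times $\nu(x)$. So the partial trace over the coordinates in $S$ satisfies
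\begin{equation}\label{eq:ptrace}
\|\Tr_SY_{e,S}\|=O\bigl((p/n)^{|S|}\bigr).
\end{equation}

\begin{lem}\label{lem:dimension}
Let $f_1,\dots,f_r$ be distinct edges leaving one vertex, let $S_i\subset[d]$, and let $s=\sum|S_i|$. For all unitaries $Z_1,\dots,Z_r$ on $\cH$ and every projection $\Lambda$ on $\cH$,
\[
\|Y_{f_r,S_r}Z_r\cdots Y_{f_1,S_1}Z_1\Lambda\|^2\le p^{O(1)}\,n^{-s}\rk\Lambda .
\]
\end{lem}

\begin{proof}
Let $\ell_{i,y}$ be the $y$-th block row of $Y_{f_i,S_i}^{1/2}$, for $y\in[n]^{S_i}$. Then
\[
Y_{f_i,S_i}=\sum_{x,y}E_{yx}\otimes\ell_{i,y}\ell_{i,x}^*,\qquad \sum_y\ell_{i,y}\ell_{i,y}^*=\Tr_{S_i}Y_{f_i,S_i}.
\]
The edges carry independent permutations. So the operator in the statement equals $\sum_{\mathbf x,\mathbf y}C_{\mathbf{yx}}\otimes\ell_{\mathbf y}\ell_{\mathbf x}^*$, where
\[
C_{\mathbf{yx}}=E_{y_rx_r}Z_r\cdots E_{y_1x_1}Z_1\Lambda,\qquad \ell_{\mathbf y}=\bigotimes_i\ell_{i,y_i}.
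\]
This is the block matrix $(C_{\mathbf{yx}})$, multiplied on the left by the row $(\ell_{\mathbf y})$ and on the right by the adjoint of that row. By \eqref{eq:ptrace} the row has squared norm $O((p/n)^s)$.

Since $\sum_{x,y\in[n]^S}E_{yx}^*E_{yx}=n^{|S|}$, the block matrix has squared Hilbert--Schmidt norm exactly $n^s\rk\Lambda$. The left side of the lemma is therefore $O\bigl((p/n)^{2s}n^s\rk\Lambda\bigr)$.
\end{proof}

\begin{prop}\label{prop:vertex}
For every directed edge $e$, we have $\sum_{f\sim e}A_f\le\bar A_e$ on $\cK_0$.
\end{prop}

\begin{proof}
Order the edges $f\sim e$ arbitrarily. We first show that
\begin{equation}\label{eq:vanish}
\prod_{f\sim e}\ \prod_{j\in S_f}a_{f,j}\cdot\prod_{j\in S}(1-c_{e,j})=0
\qquad\text{whenever}\quad |S|+\sum_f|S_f|>d .
\end{equation}
Let $Y=\bigl(\prod_fM_f^*Y_{f,S_f}M_f\bigr)M_e^*$. Since $1-c_{e,j}=M_e^*(b_{e,j}+J_j)M_e$, it suffices to show for each $S'\subset S$ that
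\[
Y\prod_{j\in S'}b_{e,j}\prod_{j\in S\setminus S'}J_j=\sum_{x\in[n]^{S'}}Y\Lambda_x\otimes\nu(x)
\]
has norm $o(1)$. Here the $\Lambda_x$ are mutually orthogonal projections of rank $n^{d-|S|}$, and we used that $Y$ does not act on $\sigma_e$. By Lemma~\ref{lem:dimension} the squared norm is
\[
\Bigl\|\sum_xY\Lambda_xY^*\otimes\nu(x)\nu(x)^*\Bigr\|
\le p^{O(1)}\max_x\|Y\Lambda_x\|^2\le p^{O(1)}n^{d-|S|-\sum|S_f|}=o(1).
\]

Now consider, for complex $\zeta\ne0$, the operator $\Phi(\zeta)=\prod_{f\sim e}\zeta^{-A_f}\cdot\zeta^{\bar A_e}$. It equals
\[
\zeta^d\prod_{f\sim e}\prod_j\bigl(1+(\zeta^{-1}-1)a_{f,j}\bigr)\cdot\prod_j\bigl(1+(\zeta^{-1}-1)(1-c_{e,j})\bigr).
\]
By \eqref{eq:vanish}, every term with more than $d$ projections vanishes. So $\Phi$ is a polynomial in $\zeta$. It is unitary for $|\zeta|=1$, hence a contraction for $|\zeta|\le1$ by the maximum principle. Finally,
\[
\Phi\bigl(\exp(-\theta)\bigr)=1+\theta\Bigl(\sum_{f\sim e}A_f-\bar A_e\Bigr)+O(\theta^2),
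\]
and we let $\theta\downarrow0$.
\end{proof}

For a vertex $u$, let $\chi_u$ be the projection onto the common kernel of the $A_e$ with $e$ leaving $u$.

\begin{cor}\label{cor:chi}
If $e$ leaves $u$ and $f\sim e$, then $(1-\bar\alpha_e)\chi_u=\gamma_e$ and $\alpha_f+\chi_u\le\bar\alpha_e+\gamma_e$.
\end{cor}

\begin{proof}
The proposition gives $\alpha_f\le\bar\alpha_e$ for all $f\sim e$, and hence $\gamma_e\le\chi_u$. Since $\chi_u\le1-\alpha_e$, we get $(1-\bar\alpha_e)\chi_u=\gamma_e\chi_u=\gamma_e$. So $\chi_u-\gamma_e$ and $\alpha_f$ are mutually orthogonal projections, both lying under $\bar\alpha_e$.
\end{proof}

\section{Orienting the Core Graphs}\label{sec:core}

This section treats the range of $\gamma_e$, on which $A_e$ and $\bar A_e$ both vanish. We show that it can be divided between the two ends of $e$ without overloading any vertex.

\begin{prop}\label{prop:core}
There are operators $0\le\Theta_e\le\gamma_e$ on $\cK_0$ such that
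\begin{enumerate}
\item $\sum_{e\text{ leaves }u}\Theta_e\le\chi_u$ for every vertex $u$;
\item $(\Theta_e+\bar\Theta_e)\xi=\gamma_e\xi$ for every $\xi\in\cS$.
\end{enumerate}
\end{prop}

\subsection{Darts and barbells}

Let $\delta_1,\dots,\delta_n$ be the standard basis of $\C^n$, and let $\delta_*$ be the positive constant unit vector. For $x\in([n]\cup\{*\})^d$ put $v_x=\bigotimes_j\delta_{x_j}$. Distinct $v_x$ have inner product at most $n^{-1/2}$, and $\sum_xv_xv_x^*=\prod_j(1+J_j)\le2^d$.

A \emph{dart} $\fa$ consists of a directed edge $e$, its \emph{direction}, and a system of partial permutations for the $m$ components of $\sigma_e$, with between $1$ and $d$ entries in total. Its domain is a subset of $[m]\times[n]$. The reverse dart $\bar\fa$ has direction $\bar e$ and the inverse partial permutations; we regard it as having the same entries. Put
\[
Q_\fa=\sum_xM_e^*v_xv_x^*M_e ,
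\]
the sum being over the $O(1)$ tuples $x$ for which $\{(\kappa(j),x_j):x_j\ne*\}$ is the domain of $\fa$.

Two darts $\fa,\fb$ with directions $e,f$ \emph{touch} if $e\sim f$ and $\Tr Q_\fa Q_\fb\ge p^{-5d}$. The bound on $\sum v_xv_x^*$ shows that
\begin{equation}\label{eq:touch}
\text{the darts touching a given dart have only $p^{O(1)}$ different domains.}
\end{equation}
Draw an arrow $\fa\to\fb$ when $\bar\fa$ touches $\fb$. The \emph{core graph} of a system $D$ is this digraph, restricted to the darts whose entries lie in $D$. If $d=1$ and all $M_i=1$, its walks are the non-backtracking walks in the partial covering of $\Omega_0$ given by $D$.

A \emph{barbell} $\cB$ is a closed walk
\[
\fa_1\to\fa_2\to\dots\to\fa_t\to\fa_1,\qquad t\le2L,
\]
in some core graph, which contains a dart together with its reverse. Let $D(\cB)$ be the set of all its entries.

\begin{lem}\label{lem:barbell}
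$\displaystyle\sum_\cB n^{-|D(\cB)|}\le n^{-1/2+o(1)}$.
\end{lem}

\begin{proof}
List the entries of each dart in some order. The \emph{pattern} of a barbell records the directions of its darts, the permutation to which each listed entry belongs, and which listed entries coincide. There are $L^{O(L)}=n^{o(1)}$ patterns.

Fix a pattern with $r$ distinct entries, and choose a barbell with this pattern uniformly. It is described by $2r$ variables with values in $[n]$, one at each end of each entry. Let $H$ denote entropy in base $n$. It suffices to show that the variables have joint entropy at most $r-\frac12+o(1)$.

Let $Z(\fa)$ be the set of variables forming the domain of $\fa$, and let $Z_e$ be the set of all variables at the initial end of $e$. The sets $Z_e$ partition the $2r$ variables. By \eqref{eq:touch}, if $\fa$ touches $\fb$ then $H(Z(\fb)\mid Z(\fa))=O(\log p/\log n)=o(1/L)$.

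Choose $i<j$ with $\fa_j=\bar\fa_i$ and $j-i$ minimal. Then $j\ge i+2$, and $\fa_j$ touches both $\fa_{i+1}$ and $\bar\fa_{j-1}$. These two darts are distinct, by minimality and because no dart is its own reverse. Let
\[
\Sigma=Z(\fa_j)\cup Z(\fa_{i+1})\cup Z(\bar\fa_{j-1}),
\]
and let $h$ be the smallest size of these three sets. Then $H(\Sigma)\le h+o(1)$. The last two sets are distinct and the first is disjoint from both, so $\Sigma$ contains at least $2h+1$ variables.

Let $Y_l=Z(\bar\fa_l)\cup Z(\fa_{l+1})$, with indices modulo $t$. Together, the $Y_l$ contain all the variables. Let $I_e$ be the set of $l$ for which $\bar\fa_l$ or $\fa_{l+1}$ has direction $e$. Each $l$ lies in exactly two of the sets $I_e$. For such a double cover, Shearer's inequality \cite{CGFS86} bounds twice the joint entropy by the sum of the entropies of the covering sets. Conditionally on $\Sigma$, it gives
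\[
2H(Y_1,\dots,Y_t\mid\Sigma)\le\sum_eH\bigl((Y_l)_{l\in I_e}\mid\Sigma\bigr)
\le\sum_eH(Z_e\mid\Sigma)+o(1)\le2r-2h-1+o(1).
\]
Divide by two and add $H(\Sigma)$.
\end{proof}

\subsection{Cores without barbells}

Fix a system $D$ with at most $p$ entries in each partial permutation. Its core graph has $O(p^d)$ darts. Call a dart \emph{bad} if it lies on a barbell in this core graph, and \emph{good} otherwise. Both properties are preserved by reversal.

\begin{lem}\label{lem:orient}
There is a random set $O$ of good darts, containing no two touching darts and no dart together with its reverse, such that
\[
\mathbb P(\fa\in O\text{ or }\bar\fa\in O)=1-o(1)
\]
uniformly in $D$ and in the good dart $\fa$.
\end{lem}

\begin{proof}
Let $N$ be the number of good darts. By the minimax theorem it suffices to find, for each reversal-invariant probability measure $\omega$ on them, one such set $O$ for which the pairs it misses have weight $o(1)$. Add the uniform measure to $\omega$. Now each dart has weight at least $1/N$, and the total weight is $2$. Define $\epsilon_0$ by $(1+\epsilon_0)^{\lfloor L/2\rfloor}=2N$.

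We delete some darts and partition the others into pieces, so that every closed walk on undeleted good darts stays in one piece. Start with a single piece. Suppose a piece $Y$ contains a dart $\fa$ and its reverse. As $\fa$ is good, we may assume that the directed distance in $Y$ from $\fa$ to $\bar\fa$ exceeds $L$. The out-ball of $\fa$ and the in-ball of $\bar\fa$ in $Y$, both of radius $\lfloor L/2\rfloor$, are then disjoint. Take one with at most $|Y|/2$ darts, and let $Y_0\subset Y_1\subset\dots\subset Y_{\lfloor L/2\rfloor}$ be its concentric balls. For some $i$,
\[
\omega(Y_{i+1})\le(1+\epsilon_0)\,\omega(Y_i).
\]
Delete $Y_{i+1}\setminus Y_i$, charge its weight to $Y_i$, and replace $Y$ by the two pieces $Y_i$ and $Y\setminus Y_{i+1}$. Repeat as long as possible.

Each dart is charged at most $\log_2N$ times. So the deleted weight is at most $2\epsilon_0\log_2N=O(\log^2p/L)=o(1)$. Delete the reverses of the deleted darts as well.

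No strongly connected component now contains a dart and its reverse. Order the components linearly so that arrows never go backwards, and let $O$ consist of the darts with $\fa<\bar\fa$. If $\fa,\fb\in O$ touched, the arrows $\bar\fa\to\fb$ and $\bar\fb\to\fa$ would give $\fa<\bar\fa\le\fb<\bar\fb\le\fa$, which is impossible.
\end{proof}

\subsection{Proof of Proposition \ref{prop:core}}

We define operators on $\cH\otimes\widetilde\cR$ by giving their action on $\cH$ for each $D$. In the following sums, $\fa$ runs over the darts of direction $e$ in the core graph of $D$:
\[
\tilde\Theta_e=\sum_{\fa\text{ good}}\mathbb P(\fa\in O)\,Q_\fa,\qquad
\tilde\Xi_e=\sum_{\fa\text{ bad}}Q_\fa .
\]
In the same notation $\tilde B_e=Q_0+\sum_\fa Q_\fa$, where $Q_0=J_1\cdots J_d$. (The $M_e$ fix the constant vector.)

Up to errors $p^{O(1)}n^{-1/2}$, the summands of $\tilde B_e$ are mutually orthogonal projections, and $\tilde G_e^*Q_{\bar\fa}\tilde G_e=Q_\fa$. Hence, in the limit, $\tilde\Theta_e$ and the projection $\tilde\Xi_e$ lie between $0$ and $\tilde B_e$, and
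\begin{equation}\label{eq:split}
\tilde\Theta_e+\tilde G_e^*\tilde\Theta_{\bar e}\tilde G_e=\tilde B_e-Q_0-\tilde\Xi_e .
\end{equation}
Set $\Theta_e=\gamma_e\iota^*\tilde\Theta_e\iota\gamma_e$.

\medskip\noindent\emph{Part (1).}
Let $Q$ be the sum of the $Q_\fa$ over the darts of $O$ whose direction leaves $u$. There are $O(p^d)$ of them and no two touch. So $\|Q^2-Q\|=O(p^{2d}p^{-5d/2})=o(1)$, and $\|Q\|\le1+o(1)$. Averaging over $O$ gives $\sum_{e\text{ leaves }u}\tilde\Theta_e\le1$ in the limit.

By Claim~\ref{cl:intertwine} and Corollary~\ref{cor:chi}, $\tilde B_e\iota\chi_u=\iota\gamma_e$. Hence $\Theta_e=\chi_u\iota^*\tilde\Theta_e\iota\chi_u$, and (1) follows.

\medskip\noindent\emph{Part (2).}
By Claim~\ref{cl:intertwine} and \eqref{eq:split},
\[
\Theta_e+\bar\Theta_e=\gamma_e-\gamma_eQ_0\gamma_e-\gamma_e\iota^*\,\tilde\Xi_e\,\iota\gamma_e .
\]
We have $Q_0\le\gamma_e$, and $Q_0$ vanishes on $\cS$. It remains to show that $\tilde\Xi_e\iota\gamma_e$ vanishes on $\cS$.

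We first show that $\tilde\Xi_e\iota\alpha_e=0$. Let $D'$ be the part of $D$ on the undirected edges other than $e$. A bad dart of direction $e$ touches a dart of $D'$, namely the reverse of its predecessor on the barbell. By \eqref{eq:touch}, $\tilde\Xi_e=\tilde\Xi_e\Lambda(D')$, where $\Lambda(D')$ is a projection on $\cH$ of rank $p^{O(1)}$ depending only on $D'$. The tensor factor of $\iota$ that belongs to $e$ commutes with $\Lambda(D')$, and the other factors commute with $Y_{e,\{j\}}$. So by Lemma~\ref{lem:dimension},
\[
\|\tilde\Xi_e\,\iota\, M_e^*Y_{e,\{j\}}\|=O\Bigl(\max_{D'}\|Y_{e,\{j\}}M_e\Lambda(D')\|\Bigr)\le p^{O(1)}n^{-1/2}.
\]
Thus $\tilde\Xi_e\iota a_{e,j}=0$ for all $j$, as required. Consequently
\[
\tilde\Xi_e\iota\gamma_e=\tilde\Xi_e\tilde B_e\iota(1-\alpha_e)=\tilde\Xi_e\iota .
\]

Finally, let $(\xi_n)$ be spread. For every unit vector $v\in\cH$, the row-valued function $v^*\xi_n$ satisfies $\|v^*\xi_n\|_\infty^2=O(n^\beta)$. Also $\tilde\Xi_e\le\sum_\cB\sum_{\fa\in\cB}Q_\fa\otimes\tilde\one_{D(\cB)}$. Lemmas \ref{lem:flat} and \ref{lem:barbell} give
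\[
\langle\tilde\Xi_e\iota\xi_n,\iota\xi_n\rangle\le n^{\beta+o(1)}\sum_\cB n^{-|D(\cB)|}\le n^{\beta-1/2+o(1)}=o(1).
\]
This completes the proof. \qed

\section{Completing the Proof}\label{sec:complete}

\subsection{Proof of Proposition \ref{prop:key}}

In this subsection, inequalities are between quadratic forms restricted to $\cS$. Since the $G_e$ preserve $\cS$, such inequalities may be conjugated by them.

Put $F_e=\alpha_e+\Theta_e$. By Proposition~\ref{prop:core}, $\bar F_e=\bar\alpha_e+\gamma_e-\Theta_e$, so
\begin{equation}\label{eq:F1}
0\le F_e\le1,\qquad F_e+\bar F_e=\alpha_e+\bar\alpha_e+\gamma_e\ge1 .
\end{equation}
If $e$ leaves $u$, then Proposition~\ref{prop:core} and Corollary~\ref{cor:chi} give
\begin{align}
F_f&\le\alpha_f+\chi_u-\Theta_e\le\bar F_e\qquad(f\sim e),\label{eq:F2}\\
\sum_{f\sim e}\Theta_f&\le\chi_u-\Theta_e\le\bar A_e+\bar\Theta_e .\label{eq:F3}
\end{align}

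Given a family $(Y_e)$ and a non-backtracking path $w=w'f$ starting at $o$, put $Y_w=G_{w'}^*Y_fG_{w'}$. Note that also $Y_w=G_w^*\bar Y_{\bar f}G_w$. Apply Proposition~\ref{prop:vertex} and \eqref{eq:F3} with $e=\bar f$, and conjugate by $G_w$. Summing over the non-backtracking extensions $wf'$, we get
\[
\sum_{f'}A_{wf'}\le A_w,\qquad\sum_{f'}\Theta_{wf'}\le A_w+\Theta_w .
\]
By induction $\sum_{|w|=t}A_w\le2kd$ and $\sum_{|w|=t}\Theta_w\le1+2kd(t-1)$.

Fix a unit vector $\xi\in\cS$. Put $\varphi(w)=\langle F_w\xi,\xi\rangle$, and $\varphi=1$ on the empty path. Since $F_w\le A_w+\Theta_w$,
\begin{equation}\label{eq:sphere}
\sum_{|w|=t}\varphi(w)\le1+2kdt .
\end{equation}

Let $w=f_1\cdots f_t$ be a closed non-backtracking path at $o$. Put $F^{(0)}=1$, $F^{(s)}=F_{f_1\cdots f_s}$ and $F^{(t+1)}=0$. By \eqref{eq:F2} the forms $\Delta_s=F^{(s)}-F^{(s+1)}$ are non-negative, and they sum to $1$. They satisfy $\Delta_s\le F^{(s)}$ and $\Delta_s\le1-F^{(s+1)}$. Using \eqref{eq:F1} for the second bound, we obtain
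\[
\langle\Delta_s\xi,\xi\rangle\le\varphi(f_1\cdots f_s),\qquad
\langle\Delta_sG_w^*\xi,G_w^*\xi\rangle\le\varphi(\bar f_t\cdots\bar f_{s+1}).
\]
The Cauchy--Schwarz inequality now gives
\[
|\langle G_w\xi,\xi\rangle|^2=\Bigl|\sum_{s=0}^t\langle\Delta_s\xi,G_w^*\xi\rangle\Bigr|^2
\le(t+1)\sum_{s=0}^t\varphi(f_1\cdots f_s)\,\varphi(\bar f_t\cdots\bar f_{s+1}).
\]
By \eqref{eq:sphere}, the sum over all such $w$ of length $t$ is $O((t+1)^4)$.

These paths correspond to the reduced words of length $t/2$ in $\F_k$. The element $(P^*P)^r$ is supported on words of length $O(r)$, and its coefficients have $\ell^2$-norm at most $\|P_\reg\|^{2r}$. Hence
\[
\|P(g)\xi\|^{2r}\le\langle(P^*P)^r(g)\,\xi,\xi\rangle=O(r^{5/2})\,\|P_\reg\|^{2r}.
\]
Letting $r\to\infty$ gives $\|P(g)\xi\|\le\|P_\reg\|$. The ultrafilter was arbitrary, so the proposition follows, along any subsequence of values of $n$. \qed

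\subsection{Proof of Theorem \ref{thm:main}}

Let $P\in\C[\F_k]$, $\varepsilon>0$ and $\beta_0<\frac12$. We first show that for large $n$ and all choices of the $M_i$,
\begin{equation}\label{eq:norm}
\mathbb P\Bigl(\bigl\|P(g)|_{\ell^2_0(X_n)}\bigr\|>\|P_\reg\|+\varepsilon\Bigr)<n^{-\beta_0}.
\end{equation}
Suppose this fails along a subsequence. Fix $\beta\in(\beta_0,\frac12)$ and put $t_0=\lceil d\log_2n\rceil$. Choose a constant $\epsilon_1>0$ with $(1-\epsilon_1)^{2t_0}\ge n^{\beta_0-\beta}$.

Let $C$ be the $\ell^1$-norm of the coefficients of $P$. Choose a real polynomial $h$ with
\[
|h|\le1\text{ on }[0,C^2],\quad |h|\le\tfrac14\text{ on }[0,\|P_\reg\|^2],\quad h\ge1-\epsilon_1\text{ on }[(\|P_\reg\|+\varepsilon)^2,C^2].
\]
Let $\psi_t$ be $h(P(g)^*P(g))^t$ times the projection onto $\ell^2_0(X_n)$. For $t\le t_0$, this function has level $O(\log n)$ and takes values in the contractions. By assumption $\|\psi_t\|_2^2\ge n^{-\beta}$.

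As $\|\psi_0\|_2^2\le n^d$ and $4^{-t_0}\le n^{-2d}$, there is some $t<t_0$ with $\|\psi_{t+1}\|_2>\frac12\|\psi_t\|_2$. The sequence $\xi_n=\psi_t/\|\psi_t\|_2$ is spread. Proposition~\ref{prop:key}, applied to $h(P^*P)$, gives $\|\psi_{t+1}\|_2\le(\frac14+o(1))\|\psi_t\|_2$. This contradiction proves \eqref{eq:norm}.

The rest is a standard compactness argument. Adding a generator if necessary, assume $k\ge2$. Let $P$ and $\varepsilon$ be as in the theorem. We claim that there are $P_1,\dots,P_r\in\C[\F_k]$ and $\varepsilon'>0$ with the following property. If unitaries $g$ on a non-zero space satisfy $\|P_j(g)\|\le\|(P_j)_\reg\|+\varepsilon'$ for all $j$, then $\Spec P(g)$ is within Hausdorff distance $\varepsilon$ of $\Spec P_\reg$.

Otherwise, an ultraproduct of counterexamples would define a unital $*$-homomorphism on $C_r^*(\F_k)$ that changes the spectrum of $P$. But $C_r^*(\F_k)$ is simple \cite{Pow75}. So the homomorphism is injective, and it preserves spectra at every matrix level. The theorem follows by applying \eqref{eq:norm} to $P_1,\dots,P_r$ and restricting to $V$. \qed

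\subsection{Proofs of the remaining results}

For Theorem~\ref{thm:cover}, associate a free generator $x_e$ with each oriented edge $e:u\to v$ of $\Omega$, and let
\[
P=\sum_{e:u\to v}\bigl(E_{vu}\otimes x_e+E_{uv}\otimes x_e^{-1}\bigr).
\]
Take $V=\ell^2_0(X_n)$, and let the deterministic unitaries be given by the $\mu_e$. Then $\Spec P(g)$ is the set of new adjacency eigenvalues, and $P_\reg$ is the adjacency operator of a disjoint union of copies of $\widetilde\Omega$. For the Laplacian, subtract $P$ from the degree matrix of $\Omega$. For the Markov operator, multiply $P$ on both sides by the inverse square root of that matrix.

Theorem~\ref{thm:regular} is the case of a bouquet, with $m=d$.

For Corollary~\ref{cor:invariant}, the tuple $(g_i)$ has the same law as $(\sigma_ig_i)$, with independent uniform $\sigma_i$. Condition on the $g_i$, and use that Theorem~\ref{thm:main} is uniform in the $M_i$.

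For Corollary~\ref{cor:haar}, realize the standard representation of $S_{n+1}$ by orthogonal $n\times n$ matrices. This identifies $(\C^n)^{\otimes d}$ with an $S_{n+1}^d$-subrepresentation of $\ell^2_0([n+1]^d)$. The law of $U_{i1}\otimes\dots\otimes U_{id}$ is invariant under left multiplication by this group, so the same conditioning applies. \qed

\section{Open Questions}

\begin{itemize}
\item How fast may $d$ grow with $n$? Some restriction is needed in Theorem~\ref{thm:regular}: if $n$ is fixed, $d\to\infty$ and all $\mu_i$ are trivial, the graph is disconnected with probability tending to one. Our dimension count loses a factor $p^{O(d)}$, so it cannot reach $d=n^c$.
\item Can the failure probability $n^{-1/2+o(1)}$ be improved to $O(1/n)$, and can $\varepsilon$ be taken to be a negative power of $n$?
\item For the matrices $g_i$ of Corollary~\ref{cor:haar}, do the $g_i\otimes\bar g_i$ converge strongly on the traceless matrices? This would turn arbitrary unitaries into nearly optimal quantum expanders by one layer of local rotations.
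\end{itemize}

\end{document}
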